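# A Counting Proof of Error Rate Control for AutoMS

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to bound the error of a novelty detector that is calibrated by the Jackknife and then chosen for making the most discoveries? For the AutoMS procedure of Zhang et al. [1], four counts suffice: two are bounded by Chernoff's inequality and two by Markov's. This proves their non-asymptotic bound on the false discovery proportion (FDP), with an explicit constant and without two of its three error terms. Their theorem also asserts asymptotic control of the false discovery rate (FDR). That assertion is false under the printed assumptions alone. The same four counts prove it under one further rate condition, which we show is necessary and which is weaker than the condition that the original proof implicitly uses.

## 1 Introduction

AutoMS [1] gives every detector in a pool a threshold of Benjamini–Hochberg type [2], computed from leave-one-out scores, and returns the detector with the most discoveries. Its analysis faces two problems: (1) the leave-one-out scores are dependent, and (2) both the threshold and the detector depend on the data.

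The proof of the main theorem in [1] handles these problems with five lemmas. It establishes uniform ratio convergence for two empirical processes on a tuned grid, and it bounds the covariances of Jackknife indicators through leave-two-out scores.

Our proof uses only that an estimated p-value has the form $k/m$ for an integer $k$. For each $k$, four one-sided counts certify that there are few false discoveries. The two counts that involve fitted scores need only first moments, so their dependence plays no role. The contributions are as follows.

(1) We prove the FDP bound of [1, Theorem 1], in a stronger form, from one elementary lemma.

(2) The same lemma gives asymptotic FDR control under an explicit rate condition.

(3) We show that the FDR guarantee fails whenever this condition fails. Thus the second assertion of [1, Theorem 1] cannot be proved as printed, and we prove it for exactly those rates at which it is true.

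## 2 Related Work

**FDR Control.** Bates et al. [3] and Mary and Roquain [4] prove FDR control with p-values calibrated on held-out inliers. The latter also use concentration to compare empirical and oracle p-values. Gazin et al. [5] and Song et al. [6] bound the FDP simultaneously over thresholds. These results assume exchangeable scores, which Jackknife and test scores together need not be. Empirical p-values without the usual "+1" correction are known to be too small [7], and one of our counterexamples exploits this.

**Model Selection in Novelty Detection.** The closest work is [1], whose proof is the only earlier proof of the theorem that we know. We retain its union bound over detectors and its comparison of training and test counts at population quantiles. Bai and Jin [8] obtain FDR control after model selection for different procedures, based on permutation invariance.

**Stability.** Assumption 2 below is a form of the sampling stability of Lei et al. [9]. The idea of comparing leave-one-out scores with oracle scores, and counting the exceptions by Markov's inequality, appears in Barber et al. [10] and Liang and Barber [11].

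## 3 Methodology: The AutoMS Procedure

### 3.1 Problem Definition

The training set is $\mathcal D=\{\tilde Z_j\}_{j=1}^m$ and the test set is $\mathcal U=\{Z_i\}_{i=1}^n$. The training points and the test inliers are i.i.d. with law $\mathbb P_0$. The other test points are outliers, about which we assume nothing. The FDP of a reported set $\widehat{\mathcal O}$ is the number of inliers in it divided by $1\vee|\widehat{\mathcal O}|$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

### 3.2 Construction of AutoMS

Fix a level $\alpha\in(0,1)$, a pool $\mathcal G$ of $\varpi_m$ detectors, and a positive sequence $A_n=o(n)$. A detector $\mathcal M$ produces a score function $S_{\mathcal M}$ from $\mathcal D$, and $S_{\mathcal M}^{[-j]}$ from $\mathcal D\setminus\{\tilde Z_j\}$. Write $T_{j,\mathcal M}=S^{[-j]}_{\mathcal M}(\tilde Z_j)$ and

$$
G_{m,\mathcal M}(t)=\frac{|\{j:T_{j,\mathcal M}\ge t\}|}{m},\qquad
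\bar t_{m,\mathcal M}=\inf\{t\ge0:G_{m,\mathcal M}(t)\le A_n/n\}.
$$

Call $t$ *admissible* if

$$
0<t<\bar t_{m,\mathcal M}\quad\text{and}\quad nG_{m,\mathcal M}(t)\le\alpha\bigl(1\vee|\{i:S_{\mathcal M}(Z_i)\ge t\}|\bigr). \tag{1}
$$

Let $L_{\mathcal M}$ be the infimum of the admissible thresholds, with $\inf\emptyset=\infty$. The detector reports $\widehat{\mathcal O}_{\mathcal M}=\{i:S_{\mathcal M}(Z_i)\ge L_{\mathcal M}\}$, whose FDP is denoted by $\mathrm{FDP}(L_{\mathcal M})$. AutoMS selects a maximizer $\mathcal M^*$ of $|\widehat{\mathcal O}_{\mathcal M}|$.

## 4 Statistical Performance Guarantees

We use the assumptions of [1]. Throughout, $Z\sim\mathbb P_0$ is independent of $\mathcal D$, and limits are taken along a sequence with $m,n\to\infty$.

**Assumption 1** (Density). Given $\mathcal D$, each $S_{\mathcal M}(Z)$ has a density bounded by $c_f$.

**Assumption 2** (Learning stability). There are $\kappa_m,\zeta_m\to0$ and nonrandom functions $\tilde\mu_{\mathcal M}$ such that every detector satisfies
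$$\mathbb P\bigl(|S_{\mathcal M}(Z)-\tilde\mu_{\mathcal M}(Z)|>\kappa_m\bigr)\le\zeta_m .$$

As in the proofs of [1], the same $\kappa_m,\zeta_m$ apply to the leave-one-out fits, so $\mathbb P(|T_{j,\mathcal M}-\tilde\mu_{\mathcal M}(\tilde Z_j)|>\kappa_m)\le\zeta_m$. Both assumptions are imposed in [1] for large $m$. Our finite-sample statements hold at every $m$ where they do.

**Assumption 3** (Rates). With $B_m=2c_f\kappa_m+3\zeta_m$, the quantities $B_m$, $n\varpi_mB_m$ and $m\varpi_m/A_n^{2/3}$ tend to zero.

In particular, $m\le n$ and $A_n\ge1$ eventually. Define

$$
W_{mn}=\Bigl(\frac{n}{mA_n^{2/3}}+\frac{n}{A_n^{4/3}}\Bigr)(1+15B_m+2m^2B_m).
$$

Under Assumptions 1–3, Theorem 1 of [1] makes two assertions. First, for universal constants $C_1,C_2$ and $0<\delta<1$, with probability at least $1-2\delta$,

$$
\mathrm{FDP}(L_{\mathcal M^*})\le\alpha\Biggl[1+\frac{4nB_m}{A_n}+C_1\sqrt{\frac{\varpi_m}{\delta A_n^{2/3}}}+C_2\sqrt{\frac{\varpi_mW_{mn}}{\delta}}\Biggr]. \tag{2}
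$$

Second,

$$
\limsup_{(m,n)\to\infty}\mathrm{FDR}(L_{\mathcal M^*})\le\alpha. \tag{3}
$$

**Theorem 1** (FDP and FDR control). *Let Assumptions 1 and 2 hold.*

*(i) If $m\le n$ and $A_n\ge1$, then for all $\alpha,\delta\in(0,1)$, with probability at least $1-2\delta$,*
$$
\mathrm{FDP}(L_{\mathcal M^*})\le\alpha\Bigl[1+44\sqrt{\varpi_mW_{mn}/\delta}\Bigr].
$$
*Hence (2) holds with $C_2=44$ and any $C_1>0$.*

*(ii) The limit (3) holds if Assumption 3 holds and*
$$
\frac{mA_n}{n\log(2\varpi_m)}\to\infty. \tag{4}
$$

The next result shows that (4) cannot be removed or weakened. It is not used to prove Theorem 1.

**Theorem 2** (Necessity). *Let $m,n,A_n,\varpi_m$ satisfy $A_n=o(n)$ and $m\varpi_m/A_n^{2/3}\to0$, but not (4). Then there are a level $\alpha$, data distributions and detectors for which Assumptions 1–3 hold and (3) fails.*

Both theorems are proved in **Appendix A**.

*Remark* 1 (Rates). The passage from (2) to (3) in [1] needs the error terms in (2) to vanish, and hence needs $\varpi_mW_{mn}\to0$. This implies (4), because $W_{mn}\ge n/(mA_n)$. So Theorem 1 covers every case that the original argument reaches.

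However, $\varpi_mW_{mn}\to0$ does not follow from Assumption 3. For example, take one detector, $n=m^4$ and $A_n=m^2$, which is the choice of $A_n$ suggested in [1]. Assumptions 1–3 then hold in Case 1 of Appendix A.3, yet $\liminf\mathrm{FDR}\ge0.14$ at $\alpha=0.1$.

*Remark* 2 (Threshold convention). Rule (1) is the definition in the main text of [1]. The supplement of [1] counts scores with strict inequalities, admits $t=\bar t_{m,\mathcal M}$, and takes $G_{m,\mathcal M}(\bar t_{m,\mathcal M})$ to equal its nominal level. Our proof covers that reading too, since it uses the upper limit on $t$ only through $G_{m,\mathcal M}(t)\ge A_n/n$.

## 5 Conclusion

The FDP guarantee for AutoMS follows from two binomial tail bounds, two first moments and a union bound. The argument treats all detectors at once, so it applies to any selection rule. Under Assumptions 1–3, asymptotic FDR control is guaranteed exactly when $mA_n/n$, the lower bound on the number of Jackknife scores above an admissible threshold, grows faster than $\log(2\varpi_m)$.

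## A Proofs

Put $a=mA_n/n$ and $\ell=\lceil a\rceil\ge1$, and note that $\sum_{k\ge\ell}k^{-2}\le2/\ell$. We use Chernoff's inequality [12, Theorem 2.1] in the following form. If $X$ is binomial with mean $\nu$, and $d>0$, then

$$
\max\bigl\{\mathbb P(X\le\nu-d),\ \mathbb P(X\ge\nu+d)\bigr\}\le e^{-d^2/(2\nu+d)}. \tag{A.1}
$$

### A.1 Proof of Theorem 1

Lemma A.1 below shows that for every $\epsilon>0$, with $\gamma=\epsilon^2/(2+5\epsilon)$,

$$
\mathbb P\Bigl(\max_{\mathcal M\in\mathcal G}\mathrm{FDP}(L_{\mathcal M})>\alpha(1+4\epsilon)\Bigr)
\le2\varpi_m\Bigl(\sum_{k\ge\ell}e^{-\gamma k}+\frac{m^2B_m}{\ell\epsilon^2}\Bigr). \tag{A.2}
$$

Each part of the theorem follows by choosing $\epsilon$.

(i) Write $W=W_{mn}$ and $w=\ell^{-2/3}\le1$. By definition, $W\ge A_n^{1/3}(1+2m^2B_m)/a$. Since $A_n\ge1\vee a$, this gives $2m^2B_m/\ell\le W$ and $w\le W$, and hence also $w\le\sqrt W$.

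Let $s=\sqrt{\delta/\varpi_m}<1$ and take $\epsilon=11\sqrt W/s$. Then

$$
\frac w\gamma\le\frac{2W}{\epsilon^2}+\frac{5\sqrt W}{\epsilon}=\frac{2s^2}{121}+\frac{5s}{11}\le\frac s2 .
$$

Since $e^{-x}\le2x^{-3}$ for $x>0$,

$$
\sum_{k\ge\ell}e^{-\gamma k}\le\frac{4}{\gamma^3\ell^2}=4\Bigl(\frac w\gamma\Bigr)^3\le\frac{s^3}{2}.
$$

The right side of (A.2) is therefore at most $\varpi_m(s^3+s^2/121)\le2\delta$.

(ii) Fix $\epsilon>0$. The right side of (A.2) is at most

$$
\frac{2\varpi_me^{-\gamma a}}{1-e^{-\gamma}}+\frac{2}{\epsilon^2}\,(n\varpi_mB_m)\,\frac{m}{A_n}.
$$

The first term tends to zero by (4), and the second by Assumption 3. Since $\mathrm{FDP}\le1$, we get $\limsup\mathrm{FDR}(L_{\mathcal M^*})\le\alpha(1+4\epsilon)$. Now let $\epsilon\downarrow0$. $\square$

### A.2 The Counting Lemma

**Lemma A.1** (Four counts). *If Assumptions 1 and 2 hold and $m\le n$, then (A.2) holds for every $\epsilon>0$.*

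*Proof.* By a union bound, it suffices to prove the inequality for one detector, without the factor $\varpi_m$. We drop the subscript $\mathcal M$ and let $V$ be the number of false discoveries.

*Reduction to an integer.* If $\widehat{\mathcal O}$ is empty, the FDP is zero. Otherwise, choose an admissible $t\ge L$ so close to $L$ that no $T_j$ lies in $(L,t]$. Since $t<\bar t_m$, we have $G_m(t)>A_n/n$. Together with (1), this shows that the integer $k=mG_m(t)$ satisfies

$$
k\ge\ell,\qquad|\{j:T_j>L\}|\le k,\qquad nk/m\le\alpha|\widehat{\mathcal O}|. \tag{A.3}
$$

Thus $\mathrm{FDP}(L)\le\alpha(1+4\epsilon)$ as soon as $V\le(1+4\epsilon)nk/m$. Because $V\le n$, this is automatic unless $\pi_k:=(1+2\epsilon)k/m<1$.

*The four counts.* For every integer $k\ge\ell$ with $\pi_k<1$, fix a nonrandom quantile $t_k$ such that

$$
\mathbb P(\tilde\mu(Z)>t_k)\le\pi_k\le\mathbb P(\tilde\mu(Z)\ge t_k).
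$$

Let $E_k$ be the event that all of the following hold:

- (a) more than $(1+\epsilon)k$ training points have $\tilde\mu(\tilde Z_j)\ge t_k$;
- (b) at most $\epsilon k$ training points have $T_j<\tilde\mu(\tilde Z_j)-\kappa_m$;
- (c) at most $(1+3\epsilon)nk/m$ test inliers have $\tilde\mu(Z_i)>t_k$;
- (d) at most $\epsilon nk/m$ test inliers have $\tilde\mu(Z_i)\le t_k$ and $S(Z_i)\ge t_k-\kappa_m$.

Suppose that $E_k$ occurs for the $k$ in (A.3). By (a) and (b), more than $k$ of the $T_j$ are at least $t_k-\kappa_m$. At most $k$ of them exceed $L$, so $L\ge t_k-\kappa_m$. Every false discovery is then counted in (c) or (d), which gives $V\le(1+4\epsilon)nk/m$. Consequently,

$$
\mathbb P\bigl(\mathrm{FDP}(L)>\alpha(1+4\epsilon)\bigr)\le\sum_{k\ge\ell:\ \pi_k<1}\mathbb P(E_k^c).
$$

*Their failure probabilities.* The count in (a) stochastically dominates $\mathrm{Bin}(m,\pi_k)$, and the count in (c) is dominated by $\mathrm{Bin}(n,\pi_k)$. By (A.1), these two conditions fail with probabilities at most $e^{-\gamma k}$ and $e^{-\gamma nk/m}\le e^{-\gamma k}$.

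The count in (b) has mean at most $m\zeta_m$. A point counted in (d) satisfies either $|S(Z_i)-\tilde\mu(Z_i)|>\kappa_m$ or $|S(Z_i)-t_k|\le\kappa_m$. By Assumptions 1 and 2, that count has mean at most $n(\zeta_m+2c_f\kappa_m)$. Markov's inequality and $\epsilon k<m$ now give

$$
\mathbb P(E_k^c)\le2e^{-\gamma k}+\frac{m(2\zeta_m+2c_f\kappa_m)}{\epsilon k}\le2e^{-\gamma k}+\frac{m^2B_m}{\epsilon^2k^2}.
$$

Summing over $k$ proves the lemma. $\square$

### A.3 Proof of Theorem 2

Let an inlier be a sequence of independent uniform variables on $(0,1)$, and an outlier a sequence of independent uniform variables on $(1,2)$. The $h$-th detector ignores its training data and returns coordinate $h$. Assumptions 1–3 hold with $c_f=1$ and $\kappa_m=\zeta_m=0$.

Put $r=\lfloor a\rfloor+1$. The hypotheses give $r/m\to0$ and $n/m\to\infty$. If $\tau_1>\dots>\tau_m$ are the training scores of a detector, then $\bar t_m=\tau_r$. Hence any $t\in(\tau_{r+1},\tau_r)$ is admissible provided that at least $nr/(\alpha m)$ test scores exceed it.

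Since (4) fails, we can pass to a subsequence on which $a=O(\log(2\varpi_m))$ and $r$ either is constant or tends to infinity.

**Case 1: $r$ is constant.** Choose $\alpha<1/(6r)$. Let the test set contain $n_1=\lceil nr/(\alpha m)\rceil=o(n)$ outliers and $n_0=n-n_1$ inliers. Every $t\in(\tau_{r+1},\tau_r)$ is then admissible.

The first detector therefore reports all outliers, together with all inliers whose scores exceed its $\tau_{r+1}$. Let $Y$ be the number of these inliers. The selected detector makes at least $n_1+Y$ discoveries, of which at most $n_1$ are true. Thus

$$
\mathrm{FDP}(L_{\mathcal M^*})\ge\frac{Y}{n_1+Y}\ge\frac Y{n_1}-\frac{Y^2}{n_1^2}.
$$

Given $U=1-\tau_{r+1}\sim\mathrm{Beta}(r+1,m-r)$, the law of $Y$ is $\mathrm{Bin}(n_0,U)$. So

$$
\mathbb EY=\frac{n_0(r+1)}{m+1},\qquad
\mathbb E[Y(Y-1)]=\frac{n_0(n_0-1)(r+1)(r+2)}{(m+1)(m+2)}.
$$

It follows that along the subsequence

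$$
\liminf\mathrm{FDR}(L_{\mathcal M^*})\ge\alpha\frac{r+1}{r}-\alpha^2\frac{(r+1)(r+2)}{r^2}\ge\alpha\Bigl(1+\frac1r-6\alpha\Bigr)>\alpha.
$$

**Case 2: $r\to\infty$.** Now $\varpi_m\ge e^{cr}$ eventually, for some $c>0$. Choose $\eta>0$ with $8\eta^2<c$, set $\alpha=1/(1+\eta)$, and use no outliers. Put $p_0=r/m$ and $p=(1+2\eta)p_0$, so that $p\to0$.

A detector makes a discovery if exactly $r$ training scores and at least $(1+\eta)nr/m$ test scores exceed $1-p$. These two events are independent. The second has probability tending to one, by (A.1). The first has probability $b(p)=\binom mrp^r(1-p)^{m-r}$.

Stirling's formula gives $b(p_0)\sim(2\pi r)^{-1/2}$. Using $\log x\le x-1$, we have, once $p\le1/2$,

$$
\log\frac{b(p_0)}{b(p)}=r\log\frac{p_0}{p}+(m-r)\log\frac{1-p_0}{1-p}\le\frac{m(p-p_0)^2}{p(1-p)}\le8\eta^2r.
$$

Hence $\varpi_mb(p)\to\infty$. The detectors use independent coordinates, so with probability tending to one some detector makes a discovery, and then so does $\mathcal M^*$. All discoveries are false, and therefore $\mathrm{FDR}(L_{\mathcal M^*})\to1>\alpha$ along the subsequence. $\square$
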